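# A short proof of convergence for AdamSPSA and AdamRSGF

Claude

*Autonomous unpublished manuscript*

**AdamSPSA and AdamRSGF minimize a noisy black-box function by feeding random finite differences into the Adam update. Leng, Mundada, Ghadimi and Houck stated that both algorithms converge on convex objectives, arguing from the Kushner–Clark theorem. However, Adam's learning rate depends on the noise that it multiplies, and their argument does not account for this. Here, we give a direct three-step proof, based on reversing one sign in the random perturbation. It uses no theorem of stochastic approximation and covers every schedule that they allow. We take the noise to be independent of the current perturbation, a point that they leave unspecified, and we show that the statement is false if the noise is only assumed to have mean zero.**

Simultaneous perturbation stochastic approximation (SPSA) [1] and the randomized stochastic gradient free method (RSGF) [2] estimate a gradient from two function values, whatever the dimension. Leng et al. [3] combined these estimates with Adam [4] in order to tune quantum gates. Their main theoretical claim is that the resulting iterates converge to the minimizer of a convex objective.

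Their argument expands both moving averages of Adam as sums of products. It then checks the conditions of the Kushner–Clark theorem [5], using a noise estimate from ref. [1]. In the last display of their supplement, the adaptive factor of the learning rate is replaced by an upper bound inside a signed sum of noise terms. This step is not valid: the factor is correlated with the noise and can destroy the cancellation in the sum.

The correlation is a known obstacle. First-order Adam can fail on convex problems [6], and for quadratic problems with two-valued data it finds the minimizer exactly when the data are symmetric [7]. Zeroth-order guarantees exist for modified updates, which use a running maximum of the second moment [8] or a single scalar in its place [9]. These results do not give the claim of ref. [3], and we know of no other proof of it.

In this paper, we treat an Adam step as an odd increasing function of the current gradient estimate. That such functions preserve descent under symmetric noise is an established idea, found in Polyak and Tsypkin [10] and Jakovetić et al. [11]. We obtain the symmetry from the perturbation, so the measurement noise need not have any. The use of independence from the perturbation in place of zero mean follows Granichin [12]. We also telescope the logarithm of the second moment, as Défossez et al. [13] do for a different estimate, and we finish with a standard argument for descent with errors (compare ref. [14]).

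## Results

**Gradient estimation.** Let $f:\mathbb R^p\to\mathbb R$ be the objective, $\theta_t$ the iterate and $g_t=\nabla f(\theta_t)$. Superscripts denote coordinates. Given a random perturbation $u$, the two estimates are

$$
\begin{aligned}
\text{SPSA:}\quad \hat g_t^i&=\frac{f(\theta_t+c_tu)-f(\theta_t-c_tu)+\epsilon}{2c_t\,u^i},\\
\text{RSGF:}\quad \hat g_t^i&=\frac{f(\theta_t+c_tu)-f(\theta_t)+\epsilon}{c_t}\,u^i,
\end{aligned}\tag{1}
$$

where the noise $\epsilon$ is the difference of the two measurement errors. We also allow $\hat g_t$ to be the mean of a fixed number $N$ of such samples.

**Parameter update.** Fix $\gamma\in(0,1)$, $\delta>0$ and a starting point $\theta_1$, and set $m_0=v_0=0$. For $t\ge1$, both algorithms compute

$$
\begin{aligned}
m_t^i&=\beta_tm_{t-1}^i+(1-\beta_t)\hat g_t^i,\\
v_t^i&=\gamma v_{t-1}^i+(1-\gamma)(\hat g_t^i)^2,\\
\theta_{t+1}^i&=\theta_t^i-a_t\frac{\hat m_t^i}{\sqrt{\hat v_t^i}+\delta}.
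\end{aligned}\tag{2}
$$

The schedules are $a_t=a_0t^{-\alpha}$ and $c_t=c_0t^{-\zeta}$, with $a_0,c_0>0$, and a deterministic sequence $\beta_t\in[0,1]$. The corrected moments $\hat m_t,\hat v_t$ equal $m_t,v_t$ times positive deterministic factors. We use only that these factors tend to 1 at least geometrically fast.

**Convergence.** We work under the following conditions.

- **(A1)** The function $f$ is convex and differentiable, with a unique minimizer $\theta^*$. Its gradient is bounded and Lipschitz on a fixed convex set that contains the closed ball of radius $Rc_t$ about $\theta_t$ for every $t$.
- **(A2)** The perturbations are independent copies of a vector $u$ with $\|u\|\le R$, whose law is unchanged when any one coordinate changes sign. For SPSA each $1/u^i$ is bounded, and for RSGF each $E(u^i)^2$ is positive.
- **(A3)** The noise is bounded by a constant. The perturbations of step $t$ are independent of the past and the noise of step $t$, taken jointly.
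- **(A4)** $\alpha>1/2$, $\ \zeta>0$, $\ \alpha+\zeta\le1$ and $\beta_t=o(c_t)$.

**Theorem.** *Under (A1)–(A4), the iterates of AdamSPSA and of AdamRSGF converge to $\theta^*$ almost surely.*

The proof is in Supplementary Section 1, which also covers the momentum-only variants considered in ref. [3].

**Comparison with the original conditions.** Leng et al. require $\zeta>0$, $\alpha-\zeta>1/2$ and $\alpha+\zeta\le1$. They further require that $\beta_t$ either vanishes eventually or equals $\beta_0t^{-\lambda}$ with $\lambda+\alpha-\zeta>1$. In the second case $\lambda>1-\alpha+\zeta\ge2\zeta$, so all their schedules satisfy (A4). Their benchmark schedule $(\alpha,\zeta,\lambda)=(0.602,0.101,0.4)$ also satisfies (A4), although it violates their condition on $\lambda$.

Uniqueness of the minimizer is implicit in their conclusion. The smoothness in (A1) and the symmetry in (A2) underlie the bias bounds that they quote from refs. [1,2]. They assume bounded function values as well. This keeps the iterates in a compact sublevel set, so in their setting a locally Lipschitz gradient is enough for (A1). Condition (A2) includes the perturbations that they use for the Adam variants: Rademacher, truncated Gaussian and uniform on a sphere.

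They assume bounded noise but do not specify its joint law with the perturbation. The independence in (A3) is our reading of this point. It holds for the usual independent additive errors, and it allows the noise to be skewed, biased and arbitrarily dependent on the past, including $\theta_t$.

**Reflected estimates.** The proof rests on one identity. Fix a coordinate $i$, and let $\tilde u$ be $u$ with the sign of $u^i$ reversed. Let $\tilde g_t^i$ be the value of Eqn (1) when every perturbation of step $t$ is reflected in this way and the noise is kept unchanged. By (A2) and (A3), $\tilde g_t^i$ and $\hat g_t^i$ have the same law given the past.

The vectors $u$ and $\tilde u$ differ only in coordinate $i$. The mean value theorem and (A1) therefore give

$$
f(\theta_t\pm c_tu)-f(\theta_t\pm c_t\tilde u)=\pm2c_tu^i\big(g_t^i+O(c_t)\big).
$$

When the two estimates are added, the noise cancels exactly, leaving

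$$
\hat g_t^i+\tilde g_t^i=2w_t^i\big(g_t^i+O(c_t)\big).\tag{3}
$$

Here $w_t^i=1$ for SPSA, and $w_t^i$ is the sample mean of $(u^i)^2$ for RSGF. In both cases $0\le w_t^i\le W$ for a constant $W$, and the mean of $w_t^i$ given the past is a constant $\bar w^i>0$.

**Query-dependent noise.** One could read ref. [3] more liberally, as asking only that each measurement error have mean zero. Under that reading the claim is false.

**Proposition.** *There is a smooth convex function on $\mathbb R$, with measurements that are unbiased and independent given the query points, for which the following holds. Take $u=\pm1$, $N=1$, any $\gamma,\delta,\theta_1$ and any schedules satisfying (A4). Then (A1) and (A2) hold, the noise and all measured values are bounded, and the gradient estimate has bias $O(c_t^2)$. Nevertheless, $P(\theta_t\to\theta^*)=0$ for both algorithms.*

The example is given in Supplementary Section 2.

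## Discussion

The argument dispenses with the Kushner–Clark theorem, with the quoted bias and noise estimates, and with the expansions of the moving averages. Normalization makes the Adam step $O(a_t)$, so momentum contributes only a small error. Eqn (3) then treats SPSA and RSGF together, and it deals with the correlation between learning rate and noise that the original argument omits.

The Proposition marks a real limit of the algorithms. Its noise is the shot noise of a three-outcome measurement whose probabilities depend on the control parameter, as is typical in quantum experiments. Unbiased measurements alone therefore do not guarantee exact convergence. This is an asymptotic statement, and it does not conflict with the finite-time performance reported in ref. [3].

## Methods

We write $\mathcal F_t$ for the history before step $t$, including all earlier perturbations and noise values, and $E_t$ for expectation given $\mathcal F_t$. All bounds $O(\cdot)$ and $o(\cdot)$ are deterministic. The letter $\kappa$ denotes a positive constant. The symbol $r_t$ denotes a random sequence for which $\sum_t r_t$ converges almost surely, not necessarily absolutely. Both may change from line to line.

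The only probabilistic result that we use is the convergence theorem for $L^2$-bounded martingales [15]:

**(M)** *If $Z_t$ is $\mathcal F_{t+1}$-measurable, $E_tZ_t=0$ and $\sum_tEZ_t^2<\infty$, then $\sum_tZ_t$ converges almost surely.*

# Supplementary materials

## 1 Convergence of the algorithms

Both the momentum and the Adam variants reduce to the following criterion.

**Lemma.** *Let $f$ be convex and differentiable with a unique minimizer $\theta^*$. Let $d_t>0$ satisfy $d_t\to0$ and $\sum_t d_t=\infty$. If*

$$
f(\theta_{t+1})\le f(\theta_t)-d_t\|g_t\|^2+o(d_t)+r_t,\tag{S1}
$$

*then $\theta_t\to\theta^*$ almost surely.*

*Proof.* We may assume $f(\theta^*)=0$. On any sphere about $\theta^*$, the function $f$ has a positive minimum. Outside that sphere, convexity gives

$$
\kappa\|\theta-\theta^*\|\le f(\theta)\le\|\nabla f(\theta)\|\,\|\theta-\theta^*\|.
$$

Hence it suffices to show $f(\theta_t)\to0$. The same inequalities show that $\|\nabla f\|$ is bounded away from zero on $\{f\ge\eta\}$ for each $\eta>0$.

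Fix $\eta>0$ and put $F_t=f(\theta_t)+\sum_{s\ge t}r_s$, so that $F_t-f(\theta_t)\to0$. For all large $t$, Eqn (S1) gives $F_{t+1}\le F_t-\kappa d_t$ if $F_t\ge2\eta$, and $F_{t+1}<3\eta$ otherwise. Since $\sum_t d_t=\infty$, the sequence $F_t$ falls below $2\eta$ and from then on stays below $3\eta$. As $\eta$ is arbitrary, $f(\theta_t)\to0$. ∎

### 1.1 Momentum variants

This subsection is not needed for the Theorem. It recovers the statement of ref. [3] for the update $\theta_{t+1}=\theta_t-a_tm_t$, which requires neither (A2) nor (A3). Assume (A1) with $R=0$, together with

$$
E_t\hat g_t=g_t+o(1),\qquad E\|\hat g_t\|^2=O(c_t^{-2}),
$$

$$
\zeta>0,\qquad \tfrac12+\zeta<\alpha\le1,\qquad \sum_t a_t\beta_t/c_t<\infty.
$$

These bounds follow from the hypotheses of ref. [3] on the bias, the measured values and the schedules, even for untruncated Gaussian perturbations.

Since $m_t$ is a convex combination of $0,\hat g_1,\dots,\hat g_t$, we have $E\|m_t\|^2=O(c_t^{-2})$. The gradient is Lipschitz, so Eqn (S1) holds with $d_t=a_t$ and

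$$
r_t=-a_tg_t\cdot(\hat g_t-E_t\hat g_t)-a_t\beta_t\,g_t\cdot(m_{t-1}-\hat g_t)+O(a_t^2)\|m_t\|^2.
$$

The first term has a convergent sum by (M). The other two have expected absolute values $O(a_t\beta_t/c_t)$ and $O(a_t^2/c_t^2)$, which are summable. The Lemma gives $\theta_t\to\theta^*$ almost surely. ∎

### 1.2 Adam variants: proof of the Theorem

**Step 1. Removing the momentum.** We work in one coordinate and omit its index. Define the $\mathcal F_t$-measurable functions

$$
s_t(z)=\sqrt{\gamma v_{t-1}+(1-\gamma)z^2},\qquad \phi_t(z)=\frac{z}{s_t(z)+\delta}.
$$

Then $s_t(\hat g_t)=\sqrt{v_t}$, the function $\phi_t$ is odd, and $|\phi_t|\le(1-\gamma)^{-1/2}$. Since $v_t\ge\gamma v_{t-1}$, the ratio $n_t=m_t/(\sqrt{v_t}+\delta)$ satisfies

$$
|n_t-(1-\beta_t)\phi_t(\hat g_t)|\le\beta_t\gamma^{-1/2}|n_{t-1}|.
$$

As $\beta_t\to0$, this shows first that $n_t=O(1)$, and then that $n_t=\phi_t(\hat g_t)+O(\beta_t)$. Both $\beta_t$ and the effect of the correction factors are $o(c_t)$. In each coordinate, therefore,

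$$
\theta_{t+1}=\theta_t-a_t\phi_t(\hat g_t)+o(a_tc_t).\tag{S2}
$$

The steps are $O(a_t)$. The error in expanding $f$ to first order along a step is thus $O(a_t^2)$, which is $o(a_tc_t)$ because $\zeta<1/2<\alpha$. It now suffices to prove, in each coordinate, that

$$
a_tg_t\phi_t(\hat g_t)\ge\kappa a_tc_tg_t^2+o(a_tc_t)+r_t.\tag{S3}
$$

Indeed, summing over coordinates then gives Eqn (S1) with $d_t=\kappa a_tc_t$, and $\sum_t d_t=\infty$ because $\alpha+\zeta\le1$.

**Step 2. Reflecting.** Differentiation gives $\phi_t'=(\delta+\gamma v_{t-1}/s_t)/(s_t+\delta)^2$, where $\gamma v_{t-1}/s_t$ is read as $0$ if $v_{t-1}=0$. Consequently,

$$
\frac{\delta^2+\gamma v_{t-1}}{(s_t+\delta)^3}\le\phi_t'\le\frac1\delta.\tag{S4}
$$

The difference $a_tg_t[\phi_t(\hat g_t)-\phi_t(\tilde g_t)]$ is $O(a_t)$ and has conditional mean zero. Since $\alpha>1/2$, its sum converges by (M). Using the oddness of $\phi_t$, then the mean value theorem and Eqn (3), we obtain

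$$
\begin{aligned}
a_tg_t\phi_t(\hat g_t)&=\tfrac12a_tg_t\big[\phi_t(\hat g_t)-\phi_t(-\tilde g_t)\big]+r_t\\
&=a_tw_t\phi_t'(z_t)\,g_t\big(g_t+O(c_t)\big)+r_t\\
&\ge\tfrac12a_tw_t\phi_t'(z_t)\,g_t^2+O(a_tc_t^2)+r_t
\end{aligned}\tag{S5}
$$

for some $z_t$ between $\hat g_t$ and $-\tilde g_t$. The last line uses $g(g+b)\ge(g^2-b^2)/2$ and $0\le w_t\phi_t'\le W/\delta$.

**Step 3. Averaging the slope.** It remains to show that $w_t\phi_t'(z_t)$ is at least of order $c_t$ on average over time. Put

$$
L_t=\log(1+v_t),\qquad \ell_t=L_t-L_{t-1}+\log(1/\gamma).
$$

Then $\ell_t\ge0$, because $v_t\ge\gamma v_{t-1}$. The gradient and the noise are bounded, so $\hat g_t=O(1/c_t)$ and $1+v_t=O(c_t^{-2})$. By Eqn (3), $z_t=\hat g_t+O(1)$. Since $s_t$ is 1-Lipschitz, it follows that $s_t(z_t)+\delta=O(\sqrt{1+v_t})$. Eqn (S4) now yields

$$
\phi_t'(z_t)\ge\kappa\,\frac{1+v_{t-1}}{(1+v_t)^{3/2}}\ge\kappa c_te^{-\ell_t}.
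$$

Define the constant $K$ by $K\bar w=1+W\log(1/\gamma)$. From $e^{K-\ell_t}\ge K-\ell_t$ and $0\le w_t\le W$ we get

$$
w_t\phi_t'(z_t)\ge\kappa c_t(Kw_t-W\ell_t)=\kappa c_t\big[1+K(w_t-\bar w)-W(L_t-L_{t-1})\big].
$$

Insert this into Eqn (S5) and write $B_t=a_tc_tg_t^2$. The constant 1 in the bracket gives the main term of Eqn (S3). The series $\sum_t B_t(w_t-\bar w)$ converges by (M). For the remaining term, summation by parts gives

$$
\sum_{t\le T}B_t(L_t-L_{t-1})=B_TL_T-\sum_{t<T}(B_{t+1}-B_t)L_t.
$$

Here $B_t=O(a_t)$ and $L_t=O(\log t)$. Moreover, $g_{t+1}-g_t=O(a_t)$, so $B_{t+1}-B_t=O(a_t/t+a_t^2)=O(a_t^2)$. The right-hand side therefore converges as $T\to\infty$. This proves Eqn (S3), and with it the Theorem. ∎

## 2 Failure under query-dependent noise

We prove the Proposition. Let $f$ be a smooth convex function that equals $2x^2$ for $|x|\le1/10$ and is affine on each of $x\le-1$ and $x\ge1$. Its unique minimizer is $0$. A query at $x$ returns $f(x)$ exactly if $|x|>1/10$. Otherwise it returns one of the values $(2,-1,0)$, drawn afresh with probabilities

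$$
P_x=\big(\tfrac16+x+x^2,\ \ \tfrac13+2x,\ \ \tfrac12-3x-x^2\big).
$$

The mean of this outcome is $2x^2$, so the errors are bounded and have mean zero.

**Checking the hypotheses.** Conditions (A1) and (A2) clearly hold. For both algorithms $E_t\hat g_t=[f(\theta_t+c_t)-f(\theta_t-c_t)]/(2c_t)$, so the bias is $O(c_t^2)$. Eqn (S2) and the bound $v_t=O(c_t^{-2})$ remain valid, since their proofs did not use independence.

If $|\theta_t|>1+c_0$, then $\hat g_t$ is the slope of an affine piece of $f$. In that case $\phi_t(\hat g_t)$ has the sign of $\theta_t$ and magnitude at least $\kappa c_t$. By Eqn (S2), after a deterministic time every such step points toward $0$. The steps are bounded, so the iterates and the measured values are bounded by a constant.

**Computing the drift.** Write $Y_x$ for the outcome of a query at $x$. Given $\mathcal F_t$ and $u$, either estimate has the form $(Y_{x+h}-Y_x)/h$, where $h\in\{c_t,2c_t\}$ and $|x-\theta_t|\le c_t$. On vectors indexed by the outcomes $(2,-1,0)$, define

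$$
\langle P,Q\rangle=\sum_{y,y'}P(y)Q(y')\,\phi_t\Big(\frac{y-y'}{h}\Big).
$$

This bilinear form is antisymmetric and bounded uniformly in $t$. With $S=(1,2,-3)$ and $D=(0,0,1)$, we have

$$
P_x=D+S/6+O(|x|),\qquad P_{x+h}-P_x=h\big[S+O(|x|+h)\big].
$$

When $|\theta_t|+c_t\le1/10$, the conditional mean of $\phi_t(\hat g_t)$ is therefore

$$
\langle P_{x+h},P_x\rangle=\langle P_{x+h}-P_x,P_x\rangle=h\big[\langle S,D\rangle+O(|x|+h)\big].
$$

For $k=1,2$, put $\sigma_k=s_t(k/h)$, which is $O(1/h)$. Then

$$
\langle S,D\rangle=\phi_t(2/h)-2\phi_t(1/h)=-\frac{6(1-\gamma)h^{-3}}{(\sigma_1+\sigma_2)(\sigma_1+\delta)(\sigma_2+\delta)}\le-\kappa.
$$

On the event $\theta_t\to0$, it follows that $E_t\phi_t(\hat g_t)\le-\kappa c_t$ for all large $t$. The series $\sum_t a_t[\phi_t(\hat g_t)-E_t\phi_t(\hat g_t)]$ converges almost surely by (M), while $\sum_t a_tc_t=\infty$. Eqn (S2) then forces $\theta_t\to+\infty$ almost surely on this event, so the event has probability zero. ∎
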